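# OPTIMAL ORDERS OF CONVERGENCE OF DERIVATIVE-FREE METHODS THAT SAMPLE MOST OF A QUADRATIC INTERPOLATION SET IN PARALLEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fully quadratic model in $n\ge2$ variables is usually built from $N=(n+1)(n+2)/2$ function values. We ask how fast a method can converge if each iteration requests $P$ new exact values, at points chosen before any of those values is known, while all earlier values remain available.

For deterministic methods, in the worst case over strongly convex functions with bounded, Lipschitz continuous Hessian, the best R-order is $2$ for every $P\ge N$. It drops to $\sqrt3$ at $P=N-1$ and keeps this value down to $3N/4+O(n)$. It then drops to the real root $\theta\approx1.672$ of $\theta^3=\theta+3$, keeps that value down to $2N/3+O(n)$, and is smaller below. The bound $\sqrt3$ also holds for randomized methods. All three orders are attained by methods that converge globally to second-order critical points.

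**Keywords:** Derivative-free optimization, fully quadratic models, order of convergence, lower bounds, parallel function evaluation.

**AMS Subject Classification:** 65K05, 65Y20, 90C56.

## 1. Introduction

Conn, Scheinberg, and Vicente [6] proved that derivative-free trust-region methods converge to second-order critical points when their models can be made fully quadratic. Near a solution, their criticality step asks for such a model on a ball whose radius is at most proportional to the measure of stationarity. Unconstrained Newton steps on these models converge quadratically to a nondegenerate minimizer, and each model can be built from $N=(n+1)(n+2)/2$ function values.

The analysis in [6] leaves the sampling technique open. One may therefore hope that a better technique, by recycling old points or using other kinds of models, would achieve the same speed with fewer new points. We show that not even one point can be saved, and we determine what is lost when up to a third of them are omitted.

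We count iterations in which $P$ points are selected and then evaluated together. This describes parallel evaluation on $P$ processors. It also describes the construction of a well-poised set, since poisedness depends only on the positions of the points. Methods are otherwise unrestricted. For $n=20$, where $N=231$, our results for deterministic methods and the function class of Section 2 read as follows.

| New points per iteration | Best possible R-order |
|---|---|
| $P\ge231$ | $2$ |
| $176\le P\le230$ | $\sqrt3\approx1.732$ |
| $161\le P\le175$ | $\theta\approx1.672$ |

The closest earlier work is that of Byrd, Schnabel, and Shultz [4]. They studied methods with enough processors for the gradient and part of the Hessian, including differences along approximately conjugate directions, and proved superlinear convergence. Refreshing a Hessian cyclically goes back at least to Polak [12]. If every entry is at most one iteration old, the usual error estimate $e_{k+1}=O(e_ke_{k-1})$ gives the order $(1+\sqrt5)/2\approx1.618$. Using a complete Hessian twice, as in Shamanskii [14] and Brent [2], gives $\sqrt3$, but needs all $N$ values in every other iteration. Our methods exceed $1.618$ without ever taking a full sample in one iteration. They arrange for the old entries to multiply only those components of the error that are unusually small.

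Limits on the order are classical in one variable [3, 9], also for parallel evaluation [15]. In several variables, recent work bounds the number of evaluations needed for approximate stationarity, from above [5, 8] and from below [11, 16], and analyzes how the radius rule of [6] affects superlinear convergence [13]. We know of no earlier result that determines the best order for sample sizes just below $N$ when $n\ge2$. Our hard functions come from a resisting oracle, an idea found in [3, 10]. The new ingredient is to track several subspaces in which the minimizer can still be moved, each at its own scale.

Section 2 fixes the setting and states the main theorem. Sections 3 and 4 describe the models and the algorithm, which is analyzed in Section 5. The hard functions are constructed in Section 6, and the limits on the order follow in Section 7.

## 2. The sampling framework basics

Let $n\ge2$. Let $\mathcal F$ be the class of $C^2$ functions $f:\mathbb R^n\to\mathbb R$ that are bounded below and have a bounded, Lipschitz continuous Hessian. As in [6], stationarity is measured by
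$$\sigma(x)=\max\{\|\nabla f(x)\|,-\lambda_{\min}(\nabla^2f(x))\}.$$
Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $B(x;r)$ is a closed ball. A *quadratic* is a polynomial of degree at most two.

**Definition 2.1.** *At iteration $k$, a $P$-point method ($P\ge1$) selects an iterate $x_k$ and a set $Y_k$ of at most $P$ points, as arbitrary functions of the values received at earlier iterations. It then receives the exact values of $f$ on $Y_k$. The method is randomized if its choices are measurable functions of those values and of a random seed.*

The iterate need not belong to $Y_k$. Methods are deterministic unless stated otherwise.

We say that $x_k\to x_*$ *with order* $\omega>1$ if $\|x_k-x_*\|\le\exp(-c\,\omega^k)$ for some $c>0$ and all large $k$. Let $\omega(n,P)$ be the supremum of $1$ and of all $\omega$ for which some $P$-point method converges with order $\omega$ to the minimizer of every strongly convex $f\in\mathcal F$.

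The results depend on the number $d=N-P$ of missing points. Set
$$d_1=\tfrac12\lfloor n/2\rfloor(\lfloor n/2\rfloor+1),\qquad d_2=\lfloor n(n+1)/6\rfloor .$$
Let $d_1^+=d_1$ for even $n$, and $d_1^+=d_1+(n-1)/2$ for odd $n$. Checking the residues of $n$ modulo $3$ gives
$$d_2=\max_{m\in\mathbb Z}\tfrac12m(2n+1-3m),\tag{1}$$
with the maximum attained at $m=\lfloor(n+1)/3\rfloor$. Taking $m=\lfloor n/2\rfloor$ shows that $d_1\le d_2$.

**Theorem 2.1.** *Let $\theta$ be the real root of $\theta^3=\theta+3$.*

(a) *If $d\le0$, then $\omega(n,P)=2$.*

(b) *If $d\ge1$, then $\omega(n,P)\le\sqrt3$, with equality when $d\le d_1$.*

(c) *If $d>d_1^+$, then $\omega(n,P)\le\theta$, with equality when $d\le d_2$.*

(d) *If $d>d_2+4n$, then $\omega(n,P)<\theta$.*

The theorem follows from Theorems 5.1, 7.1, and 7.2.

## 3. Models from incomplete sample sets

**Sample sets.** For disjoint $I,J\subset\{1,\dots,n\}$, let $S(I,J)$ be the set of unordered pairs $\{i,j\}$ with $i\in I$ and $j\in I\cup J$, where $i=j$ is allowed. These are the Hessian entries that will not be measured. Every other pair has an index outside $I$.

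Given a point $x$, a radius $\Delta\in(0,1)$, and a symmetric positive definite matrix $Q$ with columns $q_i$, we sample at

- $x$, and $x+\Delta^2q_i$ for every $i$;
- $x+\Delta q_j$ for every $j\notin I$;
- $x+\Delta^2q_i+\Delta q_j$, once for each pair $\{i,j\}\notin S(I,J)$ with $i\ne j$, labelled so that $j\notin I$.

There are $N-|S(I,J)|$ points. Define $g$ by $q_i^\top g=(f(x+\Delta^2q_i)-f(x))/\Delta^2$. For $j\notin I$, let $D_{jj}$ be twice the divided difference of $t\mapsto f(x+tq_j)$ at $0,\Delta^2,\Delta$. For the other measured pairs, let
$$D_{ij}=D_{ji}=\frac{f(x+\Delta^2q_i+\Delta q_j)-f(x+\Delta^2q_i)-f(x+\Delta q_j)+f(x)}{\Delta^3}.$$
Each $D_{ij}$ is an average of $q_i^\top\nabla^2f\,q_j$ over points within $2\Delta\|Q\|$ of $x$. Hence, for $f\in\mathcal F$,
$$g=\nabla f(x)+O(\Delta^2),\qquad D_{ij}=(Q\nabla^2f(x)Q)_{ij}+O(\Delta),\tag{2}$$
with constants depending only on $f$ and on bounds for $\|Q\|$ and $\|Q^{-1}\|$.

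**Schedules.** Fix disjoint index sets $I_0,I_1,J$. Write $I_k=I_{k\bmod2}$ and $S_k=S(I_k,J)$. Then $S_k\cap S_{k-1}=\emptyset$, so every omitted entry was measured at the previous iteration. We use three schedules.

| Order $\omega$ | Size of $I_0$ and of $I_1$ | Size of $J$ | Size of $S_k$ |
|---|---|---|---|
| $2$ | $0$ | $0$ | $0$ |
| $\sqrt3$ | $\lfloor n/2\rfloor$ | $0$ | $d_1$ |
| $\theta$ | $m=\lfloor(n+1)/3\rfloor$ | $n-2m$ | $d_2$ |

For $\delta\in(0,1)$ and $k\ge-2$, put $t_k=\delta^{\omega^k}$ and $\Delta_k=\delta t_k$. The sum $\tau(\delta)=\sum_{k\ge-2}t_k$ tends to zero with $\delta$. In all three cases $2\omega\ge3$ and $1+\omega^3\ge2\omega^2$, so
$$t_k^2\le t_{k-1}^3\le t_{k-1}t_{k-2}^3,\qquad t_{k-2}t_{k+1}\le t_k^2.\tag{3}$$
Moreover, $t_{k+1}$ equals the first, second, or third term of the chain in (3) according as $\omega=2$, $\sqrt3$, or $\theta$.

## 4. Derivative-free method with partial resampling

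Fix a schedule and let $P\ge N-|S_k|$. The local phase samples along directions that are conjugate for the previous model.

**Algorithm 4.1 (Local phase).** A point $z$ and a number $\delta\in(0,1)$ are given.

**Step 0 (initialization):** Let $H_{-1}$ be the matrix $D$ obtained at $z$ with $Q=\mathrm{Id}$, radius $\Delta_0$, and no omitted entries. Stop unless $\lambda_{\min}(H_{-1})>\tau(\delta)$. Set $x_0=z$, $Q_{-1}=H_{-1}^{-1/2}$, $D^{(-1)}=\mathrm{Id}$, and $k=0$.

**Step 1 (sampling):** Set $Q_k=H_{k-1}^{-1/2}$. Sample at $x_k$ with $Q_k$ and $\Delta_k$, omitting $S_k$. Call the results $g_k$ and $D^{(k)}$.

**Step 2 (model Hessian):** Solve, for a symmetric $H_k$,
$$\begin{aligned}(Q_kH_kQ_k)_{ij}&=D^{(k)}_{ij},&&\{i,j\}\notin S_k,\\ (Q_{k-1}H_kQ_{k-1})_{ij}&=D^{(k-1)}_{ij},&&\{i,j\}\in S_k.\end{aligned}\tag{4}$$
Stop unless the solution exists, is unique, and satisfies $\|H_k-H_{k-1}\|\le t_{k-2}$.

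**Step 3 (step calculation):** Stop unless $\|H_k^{-1}g_k\|\le t_k$. Set $x_{k+1}=x_k-H_k^{-1}g_k$, increase $k$, and return to Step 1.

The tests keep the matrices $H_k$ uniformly positive definite and keep all iterates in $B(z;\tau(\delta))$.

For global convergence we use a *base method* whose current iterate $z_j$ after $j$ function evaluations satisfies
$$\sigma(z_j)\to0\quad\text{for every }f\in\mathcal F.\tag{5}$$
The second-order trust-region method of [6], run with fully quadratic interpolation models, has this property by [6, Lemma 7.2 and Theorem 7.2]. Its model Hessians are bounded because $\nabla^2f$ is.

**Algorithm 4.2 (Global method).** For $j=1,2,\dots$:

**Step 1 (base method):** Advance the base method by one evaluation, and report $z_j$ as the current iterate.

**Step 2 (scale):** Compute the forward-difference gradient $\bar g_j$ at $z_j$ with spacing $1/j$. Set $\delta_j=(\|\bar g_j\|+1/j)^{1/4}$.

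**Step 3 (local phase):** If $\delta_j<1$, run Algorithm 4.1 from $(z_j,\delta_j)$ and report its iterates until it stops.

This is a $P$-point method. Since $P\ge N/2$, Step 0 of a local phase takes at most two iterations, and each pass through its Steps 1–3 takes one.

## 5. Global convergence and order of convergence

We first show that a local phase started close enough to a nondegenerate minimizer never stops.

**Lemma 5.1.** *Let $f\in\mathcal F$, $\nabla f(x_*)=0$, and $H_*=\nabla^2f(x_*)\succ0$. If $\delta$ is small enough and $\|z-x_*\|\le\delta^3$, then Algorithm 4.1 does not stop.*

*Proof:* Put $y_k=Q_k^{-1}(x_k-x_*)$. We prove by induction that iteration $k$ is reached and that
$$\|y_k\|\le\delta t_k,\qquad\|(y_k)_{I_k}\|\le\delta t_{k-1}^2,\qquad\|(y_k)_J\|\le\delta t_{k-2}^3,\tag{6}$$
where a set subscript selects coordinates.

By (2), $H_{-1}=H_*+O(\Delta_0)$, so Step 0 is passed. Also $y_0=O(\delta^3)$, which gives (6) for $k=0$. The tests keep every accepted $H_j$ within $\tau(\delta)$ of $H_{-1}$. Thus $Q_j\to H_*^{-1/2}$ as $\delta\to0$, uniformly in $j$, and the constants below depend on neither $k$ nor $\delta$.

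Assume (6) up to index $k$. The linear operator in (4) is close to $H\mapsto H_*^{-1/2}HH_*^{-1/2}$, so it has a bounded inverse. By (2) and (6), $H_*$ satisfies the first group of equations up to $O(\Delta_k)$ and the second up to $O(\Delta_{k-1})$. For $k=0$, the latter follows from $D^{(-1)}=Q_{-1}H_{-1}Q_{-1}$. Therefore $H_k-H_*=O(\Delta_{k-1})$, and $M=Q_k(H_k-H_*)Q_k$ satisfies
$$M_{ij}=O(\delta t_k)\ \text{ off }S_k,\qquad M_{ij}=O(\delta t_{k-1})\ \text{ on }S_k.$$
It follows that $H_k-H_{k-1}=O(\delta t_{k-2})$. We also have $g_k=H_*(x_k-x_*)+O(\Delta_k^2)=O(\delta t_k)$. Both tests are therefore passed.

Now let
$$w=Q_kH_k(x_{k+1}-x_*)=My_k+O(\delta^2t_k^2).$$
A row outside $I_k\cup J$ has no omitted entries. A row in $J$ has them only in the columns $I_k$, and a row in $I_k$ only in the columns $I_k\cup J$. Using (3) and (6), we obtain
$$w_i=O(\delta^2t_k^2)\quad(i\notin I_k\cup J),\qquad w_J=O(\delta^2t_{k-1}^3),\qquad w=O(\delta^2t_{k+1}).$$
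Finally, $H_k^{-1}=Q_{k+1}^2$, so
$$y_{k+1}=Q_{k+1}Q_k^{-1}w=w+O(\delta t_{k-2}\|w\|)=w+O(\delta^3t_k^2),$$
by the last inequality in (3). Since $I_{k+1}$ is disjoint from $I_k\cup J$, this proves (6) at $k+1$ for small $\delta$. ∎

**Theorem 5.1.** *Let $f\in\mathcal F$. The iterates of Algorithm 4.2 satisfy $\sigma(x_k)\to0$. If they have a limit point with positive definite Hessian, they converge to it with the order $\omega$ of the schedule. In particular, this holds when $f$ is strongly convex.*

*Proof:* Suppose first that some local phase never stops. Its tests give $\|x_k-\bar x\|=O(t_k)$ for some $\bar x$, as well as $H_k\to\bar H\succ0$ and $g_k\to0$. Passing to the limit in (2) and (4) gives $\nabla f(\bar x)=0$ and $\nabla^2f(\bar x)=\bar H$. All the assertions follow.

Suppose instead that every local phase stops. By (5), $\delta_j\to0$. The iterates reported during cycle $j$ are eventually within $\tau(\delta_j)$ of $z_j$. As $\sigma$ is Lipschitz continuous, $\sigma(x_k)\to0$.

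In this case, a limit point $x_*$ with positive definite Hessian would also be a limit point of $\{z_j\}$. Along a subsequence we would have
$$\|z_j-x_*\|=O(\|\nabla f(z_j)\|)=O(\delta_j^4),$$
contradicting Lemma 5.1. So there is no such limit point. This case cannot occur for strongly convex $f$, since $\sigma(x_k)\to0$ then forces convergence to the minimizer. ∎

## 6. Construction of hard functions

**Spaces of symmetric matrices.** Let $W$ be a linear space of symmetric $n\times n$ matrices and $T$ a subspace of $\mathbb R^n$. For $\kappa>0$, let $\mathrm{rk}_\kappa(W,T)$ be the largest dimension of a subspace $W'\subset W$ for which some $z\in T$ with $\|z\|\le1$ satisfies
$$\|Ez\|\ge\kappa\|E\|_F\quad\text{for all }E\in W'.$$
This is a quantitative version of $\mathrm{rk}(W,T)=\max_{z\in T}\dim Wz$. It is monotone in $W$.

**Lemma 6.1.** *There is a $\kappa\in(0,1]$, depending only on $n$, such that the following hold for all $W$ and $T$, with $\ell=\mathrm{rk}_\kappa(W,\mathbb R^n)$.*

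(i) $\dim W\le\ell(\ell+1)/2$.

(ii) *If $\mathrm{rk}_\kappa(W,T)=0$, then $\ell+\dim T\le n$.*

(iii) *If $\dim T\ge\ell$ and $\mathrm{rk}_\kappa(W,T)\le n-\ell$, then $\dim W\le d_2+n$.*

*Proof:* Part (ii) holds for every $\kappa$. Take $W'$ and $z$ attaining $\ell$. If $\ell+\dim T>n$, some nonzero $E\in W'$ has $y=Ez/\|Ez\|\in T$. Then $\|Ey\|\ge z^\top Ey=\|Ez\|\ge\kappa\|E\|_F$, so $\mathrm{rk}_\kappa(W,T)\ge1$.

We next prove (i) and (iii) with $\mathrm{rk}$ in place of $\mathrm{rk}_\kappa$. We use a standard maximal-rank argument (compare [7]): if $z\in T$ attains $\mathrm{rk}(W,T)$, then
$$E\in W,\ Ez=0\quad\Longrightarrow\quad ET\subset Wz.\tag{7}$$
Indeed, let the vectors $E_iz$ be a basis of $Wz$, and suppose that $Ey\notin Wz$ for some $y\in T$. For small $\epsilon\ne0$, the vectors $E_i(z+\epsilon y)$ and $E(z+\epsilon y)=\epsilon Ey$ are independent, contradicting maximality.

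For (i), assume $W\ne\{0\}$. The vectors attaining $\ell=\mathrm{rk}(W,\mathbb R^n)$ form an open set, so one of them, $z$, is not orthogonal to $Wz$. By (7) and symmetry, every $E\in W$ with $Ez=0$ has its range in $Wz\cap z^\perp$, which has dimension $\ell-1$. Hence $\dim W\le\ell+\ell(\ell-1)/2$.

For (iii), let $z_0$ and $z_1$ attain $\mathrm{rk}(W,\mathbb R^n)$ and $\mathrm{rk}(W,T)$. Put $V=Wz_0$ and $L=(Wz_1)^\perp$, so that $\dim V=\ell\le\dim L$. The space $W'=\{E\in W:Ez_0=Ez_1=0\}$ has codimension at most $n$ in $W$. By (7), its elements have range in $V$ and satisfy $y^\top Ex=0$ for $x\in T$ and $y\in L$.

If $2\ell\le n$, then $\dim W'\le d_1\le d_2$. Otherwise, choose subspaces $X\subset T\cap V$ and $X'\subset L\cap V$ of dimension $p=2\ell-n$. The matrices $xy^\top$ with $x\in X$, $y\in X'$ span a space of dimension $p^2$. Its skew-symmetric elements have range in $X$, so they form a space of dimension at most $p(p-1)/2$. The matrices $xy^\top+yx^\top$ therefore span a space of dimension at least $p(p+1)/2$. They have range in $V$ and are orthogonal to $W'$. By (1) with $m=n-\ell$,
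$$\dim W'\le\tfrac12\ell(\ell+1)-\tfrac12p(p+1)=\tfrac12m(2n+1-3m)\le d_2 .$$

Finally, suppose that (i) or (iii) fails along a sequence $\kappa_j\to0$. By compactness, we may assume that the counterexamples have fixed dimensions and fixed $\ell$, and converge to subspaces $W$ and $T$. Continuity of singular values gives $\mathrm{rk}(W,\mathbb R^n)\le\ell$ and, in case (iii), $\mathrm{rk}(W,T)\le n-\ell$. This contradicts the statements just proved. ∎

**Moving the minimizer.** Fix a $P$-point method and number its iterations from $k_0+1$, where $k_0$ is large. Put $Z_k=Y_k\cup\{x_k\}$, and let $Y_k=Z_k=\emptyset$ for $k\le k_0$. We use radii
$$r_k=\exp(-a_k),\qquad R_k=r_k^2/r_{k-1},$$
where, for $k\ge k_0-3$,
$$a_k\ge(3/2)^k,\qquad a_{k+1}\ge1.6\,a_k.\tag{8}$$
The notation $\alpha_k\ll\beta_k$ means that $\alpha_k/\beta_k\to0$ as $k_0\to\infty$, uniformly in $k\ge k_0$. For example, $R_k\ll r_k$ and $r_{k+1}\ll r_k$.

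Fix a $C^\infty$ function $\chi$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. For a quadratic $u$, put
$$|u|_{c,r}=|u(c)|/r^3+\|\nabla u(c)\|/r^2+\|\nabla^2u\|/r .$$
For $r\le1$, the product rule shows that $\chi((x-c)/r)\,u(x)$ has $C^3$ norm $O(|u|_{c,r})$.

We start from $f_{k_0}(x)=\|x\|^2/2$ and construct functions $f_k$ with minimizers $c_k$. The method receives the values of $f_k$ on $Y_k$. Stage $k$ takes place once $Z_{k+1}$ is known, and must produce $f_{k+1}$ such that

- **(C1)** $f_{k+1}=f_k$ on $Y_j$ for all $j\le k$, and $\|f_{k+1}-f_k\|_{C^3}=O(2^{-k})$;
- **(C2)** $f_{k+1}$ is quadratic on $B(c_{k+1};r_{k+1})$, and $\|c_{k+1}-c_k\|\le R_k$;
- **(C3)** $\mathrm{dist}(c_{k+1},Z_{k+1})\ge2r_{k+1}$.

For large $k_0$, these conditions keep the eigenvalues of all Hessians in $[1/2,2]$. They also give
$$\mathrm{dist}(c_k,Z_j)\ge2r_j-\sum_{j\le i<k}R_i\ge r_j\qquad(j\le k).\tag{9}$$

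Let $A_k=\nabla^2f_k(c_k)$. Let $K_k$ be the set of all $h\in B(0;R_k)$ of the form
$$h=A_k^{-1}\nabla u(c_k)+b,\qquad |u|_{c_k,r_{k-1}}\le2^{-k},\qquad\|b\|\le2^{-k}r_k^2,$$
where $u$ is a quadratic vanishing on $Y_k\cap B(c_k;r_{k-1})$. This set is convex. Its elements are displacements of the minimizer that the method cannot yet detect.

**Lemma 6.2.** *Suppose that the stages before $k$ have been completed. For every $h\in K_k$, there is an $f_{k+1}$ satisfying* (C1) *and* (C2) *with $c_{k+1}=c_k+h$.*

*If all stages can be completed, there is a strongly convex $f\in\mathcal F$, with minimizer $x_*$, on which the method satisfies $\|x_k-x_*\|\ge r_k$ at every iteration.*

*Proof:* Let $v=A_kb-(\nabla^2u)h$, so that $\|v\|\le3\cdot2^{-k}r_k^2$. Define
$$f_{k+1}(x)=f_k(x)-\chi\Big(\frac{x-c_k}{r_{k-1}}\Big)u(x)-\chi\Big(\frac{x-c_k}{r_k}\Big)v^\top(x-c_k).$$
Both corrections have $C^3$ norm $O(2^{-k})$. By (9) and the choice of $u$, both vanish on $Y_j$ for $j\le k$. On $B(c_k;r_k/2)$ the function $f_{k+1}$ is quadratic, and
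$$\nabla f_{k+1}(c_k+h)=A_kh-\nabla u(c_k)-(\nabla^2u)h-v=0.$$
This proves (C1) and (C2).

If all stages are completed, the corrections are summable in the $C^3$ norm. The limit $f$ is strongly convex, belongs to $\mathcal F$, and agrees with $f_k$ on $Y_k$. The run we have constructed is therefore the run of the method on $f$. Since $c_k\to x_*$, the last assertion follows from (9). ∎

**Keeping room to move.** For the rest of this section, assume that $d\ge1$ and, in addition to (8), that
$$a_{k+1}\le1.75\,a_k.\tag{10}$$
Define four exponents, where the superscripts are indices:
$$\lambda^0_k=2a_k,\quad\lambda^1_k=3a_{k-1},\quad\lambda^2_k=a_{k-1}+3a_{k-2},\quad\lambda^3_k=a_{k-1}+a_{k-2}+3a_{k-3}.$$
The corresponding scales are $s^i_k=\exp(-\lambda^i_k-(i+1)k)$.

By (8) and (10), we have $\lambda_k^i-\lambda_k^{i+1}\ge0.2a_{k-3}$, $\lambda^3_k\ge2.55a_{k-1}$, and $2.2a_{k-1}\le-\log R_k\le2.5a_{k-1}$. Also $\lambda^{i+1}_{k+1}=a_k+\lambda^i_k$. Hence
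$$s^0_k\ll s^1_k\ll s^2_k\ll s^3_k\ll R_k\ll2^{-k}r_{k-1}^2,\qquad s^{i+1}_{k+1}\ll2^{-k}r_ks^i_k.\tag{11}$$

We maintain subspaces $T^0_k=\mathbb R^n$, $T^1_k$, $T^2_k$, $T^3_k$, of dimensions $\nu^i_k$, such that
$$T^i_k\cap B(0;s^i_k)\subset K_k,\qquad i=0,1,2,3.\tag{12}$$
For $i=0$ this always holds, by taking $u=0$. At $k=k_0$ there are no sample points, and linear functions $u$ give $K_k=B(0;R_k)$. We therefore start with $T^i_{k_0}=\mathbb R^n$ for all $i$.

The next lemma is the main step. It shows that curvature left unmeasured on $T^j_k$ becomes room to move in $T^{j+1}_{k+1}$.

**Lemma 6.3.** *Suppose that the stages before $k$ have been completed, that* (12) *holds, and that for some $i\in\{1,2,3\}$*
$$\nu^i_k\ge1,\qquad\lambda^i_k+k^2\le a_{k+1}\le\lambda^{i-1}_k.\tag{13}$$
*Then stage $k$ can be completed so that* (12) *holds at $k+1$ and there are spaces $W^0,W^1,W^2$ of symmetric matrices with*
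$$\dim W^j\ge d-\nu^{j+1}_{k+1},\qquad\mathrm{rk}_\kappa(W^j,T^j_k)\le\nu^{j+1}_{k+1}.\tag{14}$$
*Their intersection, denoted by $W_{k+1}$, has dimension at least $d-3n$.*

*Proof:* Write $r=r_k$ and $s_j=s^j_k$. Let $\mathcal U$ be a $d$-dimensional space of quadratics that vanish on $Y_{k+1}\cap B(c_k;2r)$, or at $c_k$ if that set is empty. For $u\in\mathcal U$, put
$$g_u=\nabla u(c_k)/r^2,\qquad E_u=\nabla^2u/r,\qquad\|u\|^2=\|g_u\|^2+\|E_u\|_F^2.$$
Every $u\in\mathcal U$ has a zero in $B(c_k;2r)$, and $\|\nabla u\|\le3r^2\|u\|$ on that ball. Thus $\|\cdot\|$ is a Euclidean norm on $\mathcal U$, and
$$|u|_{c_k+h,r}\le13\|u\|\quad\text{when }\|h\|\le r.\tag{15}$$
Define linear maps $G(h):\mathcal U\to\mathbb R^n$ by
$$G(h)u=\nabla u(c_k+h)/r=rg_u+E_uh.$$
They satisfy $\|G(h)-G(h')\|\le\|h-h'\|$.

*Choice of the displacement.* We build $h$ as a sum of four increments. Three of them, $b_2,b_1,b_0$, are chosen in that order. The fourth, $b_*$, is chosen immediately before $b_{i-1}$.

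Let $h_j$ be the sum of the increments chosen before $b_j$. Choose $b_j\in T^j_k\cap B(0;s_j/4)$ to maximize the number of singular values of $G(h_j+b_j)$ that are at least $\kappa s_j/16$. Call this number $m_j$.

Choose $b_*\in T^i_k$, of length at most $4(P+1)r_{k+1}$, so that $c_k$ plus the current sum, including $b_*$, is at distance at least $3r_{k+1}$ from $Z_{k+1}$. This is possible because $P+1$ balls of radius $3r_{k+1}$ cannot cover a segment of length $8(P+1)r_{k+1}$.

By (13), $s_{i-1}\ll r_{k+1}\ll s_i$. Each increment therefore lies in $K_k/4$, and $h\in K_k$ by convexity. The increments after $b_*$ have total length at most $r_{k+1}$, so (C3) holds. Lemma 6.2 completes the stage.

*The new subspaces.* The increments after $b_j$ have total length $\ll s_j$. Hence $G(h)$ has at least $m_j$ singular values no smaller than $\kappa s_j/32$. The image of the unit ball of $\mathcal U$ thus contains a ball of that radius in a subspace $L_j$ of dimension $m_j$.

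By (15), every $u\in\mathcal U$ with $\|u\|\le2^{-k-1}/13$ is allowed in the definition of $K_{k+1}$. Moreover, $\nabla u(c_{k+1})=rG(h)u$. It follows from (11) that $T^{j+1}_{k+1}=A_{k+1}^{-1}L_j$ satisfies (12), with $\nu^{j+1}_{k+1}=m_j$.

*The spaces of matrices.* The choice $b_j=0$ was allowed. So there is a subspace $\mathcal U_j\subset\mathcal U$, of codimension at most $m_j$, on which
$$\|G(h_j)u\|\le(\kappa s_j/16)\|u\|.$$
Since $s_j\ll r$ and $\|h_j\|\ll r$, the formula for $G$ gives $\|g_u\|\le\|u\|/2$ on $\mathcal U_j$, and hence $\|E_u\|_F\ge\|u\|/2$. Put $W^j=\{E_u:u\in\mathcal U_j\}$. Then $\dim W^j\ge d-m_j$. The intersection of the three spaces contains the injective image of $\mathcal U_0\cap\mathcal U_1\cap\mathcal U_2$, so it has dimension at least $d-3n$.

Finally, suppose that $z\in T^j_k$, $\|z\|\le1$, and $\|Ez\|\ge\kappa\|E\|_F$ on a subspace of $W^j$. On the corresponding subspace of $\mathcal U_j$,
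$$\|G(h_j+s_jz/4)u\|\ge\Big(\frac{\kappa s_j}8-\frac{\kappa s_j}{16}\Big)\|u\|=\frac{\kappa s_j}{16}\|u\|.$$
By the maximality of $m_j$, that subspace has dimension at most $m_j$. This proves (14). ∎

## 7. Limits on the order of convergence

It remains to choose the exponents $a_k$. In the statements below, $C$ is independent of $k$ and absorbs the renumbering of the iterations.

**Theorem 7.1.** *For every $P$-point method there is a strongly convex $f\in\mathcal F$ such that*
$$\|x_k-x_*\|\ge\exp(-C\omega^k)\quad\text{for all }k.\tag{16}$$
*One may take $\omega=2$ for any $P$, $\omega=\sqrt3$ if $d\ge1$, and $\omega=\theta$ if $d>d_1^+$.*

*Proof:* Take $a_k=\omega^k-k^2$. For large $k_0$, condition (8) holds in all three cases and (10) holds in the last two. By Lemma 6.2, it suffices to complete every stage.

Let $\omega=2$. The set $K_k$ contains $B(0;2^{-k}r_k^2)$, and $r_{k+1}\ll2^{-k}r_k^2$. Hence some $h\in K_k$ gives (C3).

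In the other two cases we use Lemma 6.3. After each application, (14) with $j=0$ and Lemma 6.1(i) give
$$d\le\tfrac12\nu^1_{k+1}(\nu^1_{k+1}+3).\tag{17}$$

Let $\omega=\sqrt3$ and $d\ge1$. By (17), the property $\nu^1_k\ge1$ persists from stage to stage. Also $a_{k+1}-\lambda^1_k=2k^2+O(k)$ and $a_{k+1}\le\lambda^0_k$. So (13) always holds with $i=1$.

Let $\omega=\theta$ and $d>d_1^+$. Now (17) shows that $\nu^1_k\ge\lceil n/2\rceil$ persists. Suppose that a stage produced $\nu^2_{k+1}=0$. Then $\dim W^1\ge d$ and $\mathrm{rk}_\kappa(W^1,T^1_k)=0$. Lemma 6.1(ii) would give $\mathrm{rk}_\kappa(W^1,\mathbb R^n)\le\lfloor n/2\rfloor$, and part (i) would give $d\le d_1$, a contradiction. Hence $\nu^2_k\ge1$ persists. Since $a_{k+1}-\lambda^2_k=3k^2+O(k)$ and $\theta^2<3$, condition (13) always holds with $i=2$. ∎

When substantially more than $d_2$ points are missing, the largest scale is available at regular intervals, and this lowers the order again.

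**Theorem 7.2.** *If $d>d_2+4n$, the conclusion of Theorem 7.1 holds with some $\omega<\theta$ depending only on $n$.*

*Proof:* Fix a small $\eta>0$, depending only on $n$. Set $a_k=\theta^k$ for $k\le k_0$, and at stage $k$ put
$$a_{k+1}=(1+\eta_k)\lambda^2_k,\qquad\eta_k=\begin{cases}-\eta&\text{if }\nu^3_k\ge1,\\ \eta^2&\text{if }\nu^3_k=0.\end{cases}$$

We first check that these exponents are allowed. With $\beta_k=a_k/\theta^k$, $p=\theta^{-2}$, and $q=3\theta^{-3}=1-p$, we have
$$\beta_{k+1}=(1+\eta_k)(p\beta_{k-1}+q\beta_{k-2}).$$
Let $1+\epsilon_k$ be the ratio of the largest to the smallest of $\beta_k,\beta_{k-1},\beta_{k-2}$. Without the factors $1+\eta_k$, this triple evolves by a stochastic matrix whose fifth power is positive. Thus
$$1+\epsilon_{k+1}\le(1+\epsilon_k)(1+O(\eta)),\qquad1+\epsilon_{k+5}\le(1+\mu\epsilon_k)(1+O(\eta)),$$
for an absolute constant $\mu<1$. Since $\epsilon_{k_0}=0$, we get $\epsilon_k=O(\eta)$ uniformly in $k$. Therefore $a_{k+1}/a_k=\theta+O(\eta)$, which gives (8) and (10).

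As in the previous proof, $\nu^2_k\ge1$ persists. If $\nu^3_k=0$, then (13) holds with $i=2$. Otherwise it holds with $i=3$, because $\lambda^2_k-\lambda^3_k\ge0.2a_{k-3}$ and $\eta$ is small. All stages can thus be completed.

Next we show that $\nu^3_k\ge1$ regularly. Let $\ell_k=\mathrm{rk}_\kappa(W_k,\mathbb R^n)$, so that $\ell_k\le\nu^1_k$ by (14). Suppose that $k\ge k_0+2$, that $\nu^3_{k+1}=0$, and that $\ell_k\le\min\{\ell_{k-1},\ell_{k+1}\}$. By (14), and by Lemma 6.1(ii) applied to $W_{k+1}$ and $T_k^2$,
$$\mathrm{rk}_\kappa(W_k,T^1_{k-1})\le\nu^2_k\le n-\ell_{k+1}\le n-\ell_k.$$
Also $\dim T^1_{k-1}\ge\ell_{k-1}\ge\ell_k$. Lemma 6.1(iii) then gives $d-3n\le d_2+n$, a contradiction.

So whenever $\nu^3_{k+1}=0$, one of $\ell_{k-1},\ell_{k+1}$ is smaller than $\ell_k$. If this happened at $2n+1$ consecutive indices, we could start at the middle one and decrease $\ell$ a total of $n+1$ times. That is impossible, since $0\le\ell_k\le n$. Hence, after the first three stages, $\eta_k=-\eta$ at least once in every $2n+1$ stages.

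Finally, let $\Phi_k=\beta_k+\beta_{k-1}+q\beta_{k-2}$. Then
$$\Phi_{k+1}=\Phi_k+\eta_k(p\beta_{k-1}+q\beta_{k-2}).$$
The last bracket lies between $\Phi_k/3$ and $\Phi_k/2$, since $\epsilon_k=O(\eta)$. Over $2n+1$ stages, $\Phi_k$ is therefore multiplied by at most $(1-\eta/3)(1+\eta^2/2)^{2n}<1$. So $a_k\le C\omega^k$ for some $\omega<\theta$, and Lemma 6.2 applies. ∎

This completes the proof of Theorem 2.1. Random sampling can replace poisedness conditions in global convergence theory [1], so it is natural to ask whether it removes the drop at $P=N-1$. It does not.

**Theorem 7.3.** *Let $P<N$ and $\epsilon>0$. For every randomized $P$-point method there are a strongly convex $f\in\mathcal F$ and a constant $C$ such that* (16) *holds with $\omega=\sqrt3$ with probability at least $1-\epsilon$.*

*Proof:* Group the iterations into consecutive pairs, labelled $j\ge j_0$ with $j_0$ large. Put $r_j=\exp(j^2-3^j)$ and $\eta_j=2^{-j}r_j$. Let the $p_j$ be independent of each other and of the seed, and uniform on the unit ball of quadratics for the Euclidean norm of the coefficients. Starting from $f_{j_0}=\|x\|^2/2$, define
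$$f_{j+1}(x)=f_j(x)+\eta_jr_j^2\,(\chi p_j)\big((x-c_j)/r_j\big),$$
where $c_j$ minimizes $f_j$. As before, the $f_j$ converge to a strongly convex $f\in\mathcal F$, and $f_j$ is quadratic on $B(c_j;r_j)$, with Hessian $A_j$. Moreover,
$$c_{j+1}=c_j+r_j\xi(p_j),\qquad\xi(p)=-\eta_j(A_j+\eta_j\nabla^2p)^{-1}\nabla p(0)=O(\eta_j).$$

Run the method, answering pair $j$ with $f_{j+1}$. Let $Z^j$ consist of the iterates and sample points of that pair. Condition on the seed and on the $p_i$ with $i<j$, which fixes the first sample set of the pair. In the variable $(x-c_j)/r_j$, choose a unit quadratic $u$ vanishing at those of its points that lie in the unit ball, or at $0$ if there are none. Then $Z^j$ is unchanged when $p_j$ moves parallel to $u$.

Since $u$ has a zero in the unit ball, $\|\nabla u(0)\|+\|\nabla^2u\|\ge c$ for some $c=c(n)>0$. Call $p$ *exceptional* if $\|\nabla u(\xi(p))\|\le2^{-j}\eta_j$. If $\|\nabla^2u\|<c/2$, no $p$ is exceptional. Otherwise, for fixed $\nabla^2p$, being exceptional confines $\nabla p(0)$ to a slab of width $O(2^{-j})$. In both cases the probability is $O(2^{-j})$.

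Subtracting the stationarity equations for $p$ and $p+tu$ gives
$$\xi(p+tu)-\xi(p)=-t\eta_j\big(A_j+\eta_j\nabla^2(p+tu)\big)^{-1}\nabla u(\xi(p)).$$
If $p$ is not exceptional, the two resulting minimizers are at least $|t|\,8^{-j}r_j^3/2$ apart. On each line parallel to $u$, the nonexceptional $p$ with $\mathrm{dist}(c_{j+1},Z^j)<2r_{j+1}$ therefore have measure $O(8^jr_{j+1}/r_j^3)=O(2^{-j})$.

Summing over $j$, we find that $\mathrm{dist}(c_{j+1},Z^j)\ge2r_{j+1}$ for all $j$, with probability $1-O(2^{-j_0})\ge1-\epsilon$. On this event, all later corrections vanish on $Z^j$, so the run is the true run on $f$, and $\mathrm{dist}(x_*,Z^j)\ge r_{j+1}$. This is (16). Since $f$ is independent of the seed, Fubini's theorem yields a fixed $f$ with the required property. ∎

**Remark 7.1.** The hard functions can be taken arbitrarily close to $\|x\|^2/2$ in the $C^3$ norm, so a good starting point does not help. They are of class $C^3$, and we make no claim for classes with higher smoothness. It is also essential that the points of an iteration are chosen together, since sequential evaluations allow a Hessian to be reused over several steps [2, 14].

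**Remark 7.2.** For odd $n$ and $d_1<d\le\min\{d_1^+,d_2\}$, our results give only $\theta\le\omega(n,P)\le\sqrt3$. For $d>d_2$ they give upper bounds, and the exact order remains open.
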